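# A SADDLE POINT PROOF OF TWICE EPI-DIFFERENTIABILITY IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Rockafellar's theorem that the composition of a piecewise linear-quadratic convex function with a $\mathcal C^2$ mapping is twice epi-differentiable and subdifferentially regular at each point of its domain where the basic constraint qualification holds. All the first- and second-order formulas of the theorem are obtained. The approximating directions and the multipliers are found together, as saddle points of a convexified Lagrangian on a compact set. No use is made of parabolic derivatives, second-order tangent sets, linear programming duality, metric regularity or the implicit function theorem.

## 1. Introduction

Smooth constraints, objectives of max type and the usual penalty terms can all be accommodated in the single model

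$$
\text{minimize } f(x)=g(F(x)) \text{ over } x\in\mathbb R^n. \tag{P}
$$

Throughout this paper $F:\mathbb R^n\to\mathbb R^d$ is of class $\mathcal C^2$, and $g:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is a proper convex function of the following kind.

**Definition 1.1.** The function $g$ is *piecewise linear-quadratic* if its effective domain $D$ is a union of finitely many convex polyhedra $D_j$, on each of which $g$ agrees with a polynomial of degree at most 2.

Since the $D_j$ are closed, such a function is continuous relative to $D$. We write $C=F^{-1}(D)$ for the effective domain of $f$.

Rockafellar [1, Theorem 4.5] proved that, under a constraint qualification of Mangasarian–Fromovitz type, the first- and second-order difference quotients of $f$ epi-converge, and he computed the limits. Our purpose is to prove the whole of that theorem, under the same hypotheses, by a simpler method. It appears below as Theorem 4.3.

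Epi-convergence consists of a lower estimate and an upper estimate. The lower one comes from the subgradient inequality. The difficulty lies in the upper one, where a direction $\xi$ must be perturbed so that $x+t\xi$ is feasible and gives the right value of $f$ up to $o(t^2)$. In [1] this is done along a parabola $x+t\xi+\frac12t^2\eta$, with three ingredients:

1. a calculus for $g$ and $D$ along parabolas;
2. a theorem that restores feasibility at a cost of $o(t^2)$;
3. a duality theorem that selects $\eta$ and converts the result into a maximum over multipliers.

Subdifferential regularity is then drawn from other results of nonsmooth analysis.

The shortest later proofs known to us keep this plan. They are those of Rockafellar and Wets [2, Theorem 13.14] and of Mohammadi, Mordukhovich and Sarabi [3, Theorem 5.2]; see also the more general theory of Mohammadi and Sarabi [4]. In [2] the second ingredient is metric regularity. In [3, 4] it is metric subregularity, which is taken as the hypothesis and is deduced from the constraint qualification of [1] through a criterion for metric regularity. Other outer functions were treated, under additional assumptions, by Cominetti [5] and Ioffe [6]. Benko and Mehlitz [7] obtain a very general lower estimate, with equality when $\nabla F(x)$ is surjective.

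Here the three ingredients are replaced by one compactness argument, Proposition 4.2. We form the Lagrangian of a difference quotient of $F$, add $|\xi'-\xi|^2$ to make it convex in the direction $\xi'$, confine the multipliers to a large ball, and take a saddle point. Its first component is the perturbed direction. Its second component approaches the set of Lagrange multipliers, so the artificial bound becomes inactive, and this gives feasibility. The saddle inequality itself is the second-order upper estimate. The same proposition, with a moving base point, yields the first-order formulas and regularity. Beyond calculus and compactness, we need only the elementary facts about convexity recalled in §2.

The separate devices have a history. Proximal terms were added to Lagrangians by Rockafellar [8] and, for the sake of convexification, by Bertsekas [9]. Bounding the multipliers is the dual form of exact penalization; compare [1, (4.42)] and the reduction to finite $g$ by Burke and Poliquin [10]. McShane [11] used a penalty to avoid the implicit function theorem in the multiplier rule. For the connection between second epi-derivatives and proximal regularization, see Poliquin and Rockafellar [12]. The local expansion of $g$ and the lower estimates follow [1], and are proved again here. What we have not found elsewhere is the saddle point construction as a proof of the theorem.

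Definitions and tools are collected in §2, and the expansion of $g$ is derived in §3. The construction and the theorem occupy §4.

## 2. Epi-derivatives and saddle points

The closed unit ball is denoted by $B$. Sequences need only be defined for large values of the index.

Functions $\varphi_t:\mathbb R^n\to[-\infty,\infty]$ *epi-converge* to $\varphi$ as $t\downarrow0$ if their epigraphs converge to that of $\varphi$. In sequential terms [2, Proposition 7.2], this means that for each $\xi$ and each sequence $t_k\downarrow0$,

$$
\liminf_k\varphi_{t_k}(\xi_k)\ge\varphi(\xi)\quad\text{for every sequence }\xi_k\to\xi, \tag{2.1}
$$

$$
\limsup_k\varphi_{t_k}(\xi_k)\le\varphi(\xi)\quad\text{for some sequence }\xi_k\to\xi. \tag{2.2}
$$

**Definition 2.1** (see [1]). Let $f(x)$ be finite. We say that $f$ is *epi-differentiable* at $x$ if the quotients $[f(x+t\xi)-f(x)]/t$ epi-converge to a function $f'_x$ with $f'_x(0)>-\infty$. An *epi-gradient* is then a vector $v$ with $v\cdot\xi\le f'_x(\xi)$ for all $\xi$. We say that $f$ is *twice epi-differentiable* at $x$ if, in addition, there is an epi-gradient, and for every epi-gradient $v$ the quotients

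$$
\varphi_{x,v,t}(\xi)=\frac{f(x+t\xi)-f(x)-t\,v\cdot\xi}{\frac12t^2}
$$

epi-converge to a function $f''_{x,v}$ with $f''_{x,v}(0)>-\infty$.

**Definition 2.2** (see [13]). Let $z$ be a point of a set $S$. A vector $\zeta$ belongs to the *contingent cone* $K_S(z)$ if $z+t_k\zeta_k\in S$ for some $t_k\downarrow0$ and $\zeta_k\to\zeta$. It belongs to the *Clarke tangent cone* $T_S(z)$ if, whenever $z_k\to z$ in $S$ and $t_k\downarrow0$, there are $\zeta_k\to\zeta$ with $z_k+t_k\zeta_k\in S$. The function $f$ is *subdifferentially regular* at $x$ if the two cones agree for $S=\operatorname{epi}f$ and $z=(x,f(x))$. Its *Clarke subgradient set* is

$$
\partial f(x)=\{v\mid v\cdot\xi\le\beta\text{ for all }(\xi,\beta)\in T_{\operatorname{epi}f}(x,f(x))\}. \tag{2.3}
$$

One always has $T_S(z)\subset K_S(z)$. For convex $S$, both cones are the closure of the cone generated by $S-z$, and their polar is the normal cone $N_S(z)$. For the convex function $g$, the set $\partial g(u)$ is the usual one: it consists of the vectors $y$ with $g(u')\ge g(u)+y\cdot(u'-u)$ for all $u'$.

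We use the following facts from convex analysis [14, §§13, 19, 32].

**(a)** A proper, lower semicontinuous, positively homogeneous convex function $h$ is the support function of exactly one nonempty closed convex set, namely $\{y\mid y\cdot\omega\le h(\omega)\text{ for all }\omega\}$.

**(b)** Linear images, polars and normal cones of convex polyhedra are convex polyhedra. A linear function that is bounded above on a nonempty convex polyhedron attains its maximum there.

We also need an easy case of the minimax theorem. Its classical proof (cf. [15]) is short enough to include.

**Proposition 2.3.** *Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^d$ be nonempty compact convex sets. Let $L$ be continuous on $X\times Y$, strictly convex in its first argument and affine in its second. Then $L$ has a saddle point $(\bar\xi,\bar y)\in X\times Y$:*

$$
L(\bar\xi,y)\le L(\bar\xi,\bar y)\le L(\xi,\bar y)\quad\text{for all }\xi\in X,\ y\in Y.
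$$

*Proof.* The minimizer $\xi(y)$ of $L(\cdot,y)$ is unique, and therefore continuous in $y$ by compactness. Let $\bar y$ maximize $m(y)=L(\xi(y),y)$. For $y\in Y$ and $y_s=(1-s)\bar y+sy$ with $0<s<1$,

$$
m(\bar y)\ge L(\xi(y_s),y_s)\ge(1-s)\,m(\bar y)+s\,L(\xi(y_s),y).
$$

Thus $L(\xi(y_s),y)\le m(\bar y)$. Let $s\downarrow0$ and take $\bar\xi=\xi(\bar y)$. ∎

## 3. Local form of a piecewise linear-quadratic function

The piecewise structure of $g$ enters through an exact expansion along rays, taken from the proof of [1, Theorem 3.1].

**Proposition 3.1.** *Let $u\in D$. Then $\partial g(u)$ is a nonempty convex polyhedron, $g$ is epi-differentiable at $u$, and*

$$
g'_u(\omega)=\sup_{y\in\partial g(u)}y\cdot\omega,\qquad\operatorname{dom}g'_u=T_D(u). \tag{3.1}
$$

*Moreover, there are $\varepsilon>0$ and a continuous function $\gamma_u:T_D(u)\to\mathbb R$ such that*

$$
g(u+t\omega)=g(u)+t\,g'_u(\omega)+\tfrac12t^2\gamma_u(\omega)\quad\text{when }\omega\in T_D(u),\ t>0,\ t|\omega|\le\varepsilon. \tag{3.2}
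$$

In particular, $\gamma_u(\omega)$ is the limit of $[g(u+t\omega)-g(u)-tg'_u(\omega)]/\frac12t^2$ as $t\downarrow0$, which is its definition in [1, (3.7)].

*Proof.* Choose $\varepsilon$ so small that $u+\varepsilon B$ meets only the pieces $D_j$ that contain $u$, and that for each of these $D_j-u$ agrees within $\varepsilon B$ with a polyhedral cone $T_j$. The union of the $T_j$ is then $T_D(u)$. For suitable vectors $q_j$ and matrices $Q_j$,

$$
g(u+t\omega)=g(u)+t\,q_j\cdot\omega+\tfrac12t^2\,\omega\cdot Q_j\omega\quad\text{when }\omega\in T_j,\ t>0,\ t|\omega|\le\varepsilon.
$$

The left side determines the coefficients of $t$ and $t^2$. Hence the formulas $h(\omega)=q_j\cdot\omega$ and $\gamma_u(\omega)=\omega\cdot Q_j\omega$, for $\omega\in T_j$, agree on overlaps and define continuous functions on $T_D(u)$. Put $h=\infty$ elsewhere. Then $h$ is proper, lower semicontinuous and positively homogeneous.

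The convex functions $\omega\mapsto[g(u+t\omega)-g(u)]/t$ decrease pointwise to $h$ as $t\downarrow0$, so $h$ is convex. They also epi-converge to $h$: condition (2.1) holds because they majorize the lower semicontinuous function $h$, and (2.2) holds with constant sequences. Thus $h=g'_u$.

By the same monotone convergence, $y\in\partial g(u)$ if and only if $y\cdot\omega\le h(\omega)$ for all $\omega$. Fact (a) now shows that $\partial g(u)$ is nonempty and that (3.1) holds. Finally, $\partial g(u)=\bigcap_j(q_j+T_j^\circ)$, where $T_j^\circ$ is the polar of $T_j$, and this is a polyhedron. ∎

## 4. The saddle point construction and the derivative formulas

Fix $x\in C$. Multipliers $y\in\mathbb R^d$ are treated as row vectors, and $\xi\nabla^2F(x)\xi$ denotes the vector with components $\xi\cdot\nabla^2F_i(x)\xi$. We abbreviate

$$
u=F(x),\qquad A=\nabla F(x),\qquad P=\partial g(u),\qquad h=g'_u,\qquad T=T_D(u).
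$$

Thus $h$ is the support function of $P$, its domain is the closed convex cone $T$, and $D\subset u+T$. For $v$ in the set $PA=\{yA\mid y\in P\}$, define

$$
Y_v(x)=\{y\in P\mid yA=v\},\qquad\Xi_v(x)=\{\xi\mid h(A\xi)=v\cdot\xi\}. \tag{4.1}
$$

**Definition 4.1.** The *basic constraint qualification* holds at $x$ if no nonzero $y\in N_D(u)$ satisfies $yA=0$.

With sequences $x_k\to x$ and $t_k\downarrow0$ we associate the mappings

$$
G_k(\xi')=\frac{F(x_k+t_k\xi')-F(x_k)}{t_k}. \tag{4.2}
$$

Because $\nabla F$ is continuous, $G_k(\xi')\to A\xi'$ uniformly on bounded sets. The next result supplies every approximating direction that we shall need.

**Proposition 4.2.** *Suppose that the basic constraint qualification holds at $x$, and let $v\in PA$. Then $Y_v(x)$ is a nonempty bounded convex polyhedron. Furthermore, given $\xi\in\Xi_v(x)$, $x_k\to x$ and $t_k\downarrow0$, there are a sequence $\xi_k\to\xi$ and a bounded sequence $y_k$, with all its cluster points in $Y_v(x)$, such that for large $k$*

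$$
h(G_k(\xi_k))-v\cdot\xi_k\le y_k\cdot[G_k(\xi)-A\xi]. \tag{4.3}
$$

*In particular, $G_k(\xi_k)\in T$ for large $k$.*

*Proof.* By its definition $Y_v(x)$ is a nonempty polyhedron. Its elements satisfy $yA=v$ and $y\cdot(u'-u)\le g(u')-g(u)$ for all $u'\in D$. If it were unbounded, division by $|y|$ and passage to a limit would produce a unit vector forbidden by Definition 4.1. So we may fix $\rho$ with $|y|<\rho$ for all $y\in Y_v(x)$.

On the compact convex set $(\xi+B)\times(P\cap\rho B)$ consider

$$
L_k(\xi',y)=y\cdot G_k(\xi')-v\cdot\xi'+|\xi'-\xi|^2.
$$

This function is affine in $y$. Its Hessian in $\xi'$ is $2I+t_k\nabla^2(y\cdot F)(x_k+t_k\xi')$, which is positive definite throughout the set when $k$ is large. Proposition 2.3 then provides a saddle point $(\xi_k,y_k)$.

The functions $L_k$ converge uniformly to

$$
L(\xi',y)=(yA-v)\cdot\xi'+|\xi'-\xi|^2,
$$

so every cluster point $(\bar\xi,\bar y)$ of $(\xi_k,y_k)$ is a saddle point of $L$. Taking any $\hat y\in Y_v(x)$, we get

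$$
|\bar\xi-\xi|^2=L(\bar\xi,\hat y)\le L(\xi,\bar y)\le h(A\xi)-v\cdot\xi=0.
$$

Thus $\bar\xi=\xi$. The minimum of $L(\cdot,\bar y)$ is therefore attained at the center of the ball $\xi+B$, and its gradient there, $\bar yA-v$, must vanish. This proves that $\xi_k\to\xi$ and that every cluster point of $y_k$ lies in $Y_v(x)$.

Consequently $|y_k|<\rho$ for large $k$. Then $y_k$, which maximizes the linear function $y\mapsto y\cdot G_k(\xi_k)$ over $P\cap\rho B$, is a local and hence a global maximizer over the convex set $P$. In other words, $h(G_k(\xi_k))=y_k\cdot G_k(\xi_k)$. It follows that

$$
h(G_k(\xi_k))-v\cdot\xi_k\le L_k(\xi_k,y_k)\le L_k(\xi,y_k)=y_k\cdot G_k(\xi)-v\cdot\xi.
$$

Since $v\cdot\xi=h(A\xi)\ge y_k\cdot A\xi$, we obtain (4.3). ∎

We can now prove the main theorem.

**Theorem 4.3** (Rockafellar [1, Theorem 4.5]). *Let $f=g\circ F$, where $F$ is of class $\mathcal C^2$ and $g$ is proper, convex and piecewise linear-quadratic. If the basic constraint qualification holds at $x\in C$, then $f$ is subdifferentially regular and twice epi-differentiable at $x$. At first order,*

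$$
f'_x(\xi)=g'_{F(x)}(\nabla F(x)\xi), \tag{4.4}
$$

$$
\operatorname{dom}f'_x=\{\xi\mid\nabla F(x)\xi\in T_D(F(x))\}=T_C(x), \tag{4.5}
$$

$$
\partial f(x)=\{y\nabla F(x)\mid y\in\partial g(F(x))\}. \tag{4.6}
$$

*The set $\partial f(x)$ is a nonempty convex polyhedron, its elements are exactly the epi-gradients of $f$ at $x$, and its support function is $f'_x$.*

*For each $v\in\partial f(x)$, the set $Y_v(x)$ in (4.1) is a nonempty bounded convex polyhedron, the set*

$$
\Xi_v(x)=\{\xi\mid f'_x(\xi)=v\cdot\xi\}=N_{\partial f(x)}(v) \tag{4.7}
$$

*is a polyhedral convex cone, and*

$$
f''_{x,v}(\xi)=
\begin{cases}
\gamma_{F(x)}(\nabla F(x)\xi)+\displaystyle\max_{y\in Y_v(x)}y\cdot[\xi\nabla^2F(x)\xi]&\text{if }\xi\in\Xi_v(x),\\[1ex]
\infty&\text{otherwise.}
\end{cases} \tag{4.8}
$$

*In particular, $\operatorname{dom}f''_{x,v}=\Xi_v(x)$.*

*Proof. First order.* For any $t_k\downarrow0$ and $\xi_k\to\xi$, the inequality $g(u+t\omega)-g(u)\ge t\,h(\omega)$ and the lower semicontinuity of $h$ give

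$$
\liminf_k\frac{f(x+t_k\xi_k)-f(x)}{t_k}\ge h(A\xi). \tag{4.9}
$$

In the other direction, let $A\xi\in T$, let $x_k\to x$ in $C$, and let $t_k\downarrow0$. We claim that for some $\xi_k\to\xi$,

$$
\limsup_k\frac{f(x_k+t_k\xi_k)-f(x_k)}{t_k}\le h(A\xi). \tag{4.10}
$$

By (b), some $y\in P$ has $y\cdot A\xi=h(A\xi)$, so $\xi\in\Xi_v(x)$ for $v=yA$. Proposition 4.2 provides $\xi_k\to\xi$ with $\omega_k:=G_k(\xi_k)\in T$, and $\omega_k\to A\xi$. Put $u_k=F(x_k)\in D$, and fix $s>0$ with $s|A\xi|<\varepsilon$, where $\varepsilon$ is as in (3.2). For large $k$ we have $t_k<s$ and, because $T$ is a convex cone,

$$
u_k+s\omega_k\in u+(T\cap\varepsilon B)\subset D.
$$

The convexity of $g$ and its continuity relative to $D$ yield

$$
\frac{g(u_k+t_k\omega_k)-g(u_k)}{t_k}\le\frac{g(u_k+s\omega_k)-g(u_k)}{s}\longrightarrow\frac{g(u+sA\xi)-g(u)}{s}.
$$

The left side is the quotient in (4.10), and the claim follows on letting $s\downarrow0$.

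Inequality (4.9), together with (4.10) for $x_k=x$, proves epi-differentiability and (4.4). The two inequalities also give

$$
K_{\operatorname{epi}f}(x,f(x))\subset\operatorname{epi}f'_x\subset T_{\operatorname{epi}f}(x,f(x)).
$$

The first inclusion is (4.9). For the second, let $(\xi,\beta)\in\operatorname{epi}f'_x$, let $(x_k,\alpha_k)\to(x,f(x))$ in $\operatorname{epi}f$, and let $t_k\downarrow0$. Take $\beta_k$ to be the larger of $\beta$ and the quotient in (4.10). Then $\beta_k\to\beta$ and $(x_k,\alpha_k)+t_k(\xi_k,\beta_k)\in\operatorname{epi}f$. Hence all three cones coincide, and $f$ is subdifferentially regular at $x$. Likewise

$$
K_C(x)\subset\{\xi\mid A\xi\in T\}\subset T_C(x),
$$

the first inclusion because $F(C)\subset u+T$ with $T$ a closed cone, and the second by (4.10). This proves (4.5).

By (2.3), $\partial f(x)$ is now the set of epi-gradients. By (3.1) and (4.4), $f'_x$ is the support function of the nonempty polyhedron $PA$. Fact (a) therefore gives $\partial f(x)=PA$, which is (4.6). The equation $f'_x(\xi)=v\cdot\xi$ says that $v$ maximizes $v'\cdot\xi$ over $v'\in\partial f(x)$. This gives (4.7), and the cone is polyhedral by (b). The assertion about $Y_v(x)$ is part of Proposition 4.2.

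*Second order.* Fix $v\in\partial f(x)$, $\xi\in\mathbb R^n$ and $t_k\downarrow0$. Take $x_k=x$ in (4.2), and put $\sigma=\xi\nabla^2F(x)\xi$. For any sequence $\xi_k\to\xi$, Taylor's formula gives

$$
\omega_k:=G_k(\xi_k)=A\xi_k+\tfrac12t_k\sigma+o(t_k). \tag{4.11}
$$

If $\omega_k\notin T$, then $\varphi_{x,v,t_k}(\xi_k)=\infty$. If $\omega_k\in T$ and $k$ is large, then by (3.2)

$$
\varphi_{x,v,t_k}(\xi_k)=\gamma_u(\omega_k)+\frac2{t_k}\,[h(\omega_k)-v\cdot\xi_k]. \tag{4.12}
$$

We verify (2.1) and (2.2), with the right side of (4.8) as the limit function.

For (2.1), only the indices with $\omega_k\in T$ matter, so we may suppose that this holds for all $k$. Then $A\xi\in T$ and $\gamma_u(\omega_k)\to\gamma_u(A\xi)$. For each $y\in P$ we have $h(\omega_k)\ge y\cdot\omega_k$, and hence

$$
\varphi_{x,v,t_k}(\xi_k)\ge\gamma_u(A\xi)+y\cdot\sigma+\frac2{t_k}(yA-v)\cdot\xi_k+o(1).
$$

If $\xi\in\Xi_v(x)$, choose $y$ to maximize $y\cdot\sigma$ over $Y_v(x)$. The third term vanishes, and (2.1) follows. If $\xi\notin\Xi_v(x)$, then $h(A\xi)>v\cdot\xi$, so some $y\in P$ has $(yA-v)\cdot\xi>0$. For that $y$ the right side tends to $\infty$, as required.

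For (2.2), we may suppose that $\xi\in\Xi_v(x)$. Take $\xi_k$ and $y_k$ from Proposition 4.2. Then $\omega_k\in T$, and substitution of (4.3) into (4.12) gives

$$
\varphi_{x,v,t_k}(\xi_k)\le\gamma_u(\omega_k)+y_k\cdot\frac{G_k(\xi)-A\xi}{\frac12t_k}.
$$

The fraction tends to $\sigma$, by (4.11) for the constant sequence $\xi$. The $y_k$ are bounded and cluster only in $Y_v(x)$. Therefore

$$
\limsup_k\varphi_{x,v,t_k}(\xi_k)\le\gamma_u(A\xi)+\max_{y\in Y_v(x)}y\cdot\sigma.
$$

This establishes epi-convergence to the function in (4.8). That function is finite on $\Xi_v(x)$ and vanishes at $0$, so $f$ is twice epi-differentiable at $x$. ∎

It is worth seeing what has become of the implicit function theorem. When $g$ is the indicator of $\{0\}$, the constraint qualification says that $A$ is surjective, and Proposition 4.2 says that for $A\xi=0$ the equation $G_k(\xi')=0$ has solutions tending to $\xi$. They exist because the linear function $y\mapsto y\cdot G_k(\xi_k)$ has its maximum over $\rho B$ at an interior point, and so must be zero. In general, too, feasibility is restored by the single observation that $|y_k|<\rho$.

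The construction itself does not depend on $P$ being polyhedral. Suppose instead that $g$ is the support function of any nonempty closed convex set $P$, that $F(x)=0$, and that the basic constraint qualification holds. This is the setting of Shapiro's decomposable functions [16]. The proof of (4.3) applies with $h=g$, and (4.12) holds for every $\omega_k$ with $\gamma_u=0$. The second-order argument above then shows that $\varphi_{x,v,t}$ epi-converges to the function in (4.8), with $\gamma_u=0$, for each $v\in PA$. This formula is known through the theory of parabolic regularity; see [4] and [17, Proposition 3.7].

On the other hand, our proof uses the boundedness of $Y_v(x)$ and a local bound on $\nabla^2F$. As written, it does not give the extensions in [3, 4], where only metric subregularity and twice differentiability at $x$ are assumed.
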